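# SCALE INVARIANT DISCRIMINANT ANALYSIS THAT IS AS GOOD AS ANY CHOICE OF UNITS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The error of regularized discriminant analysis depends on the units in which the features are measured. Standardizing the features removes this dependence, but we show that it can be far worse than another choice of units. We then construct a scale invariant linear classifier that is asymptotically at least as accurate as every classifier invariant under rigid motions, linear or not, in every system of units. The result concerns two Gaussian classes with a dense mean difference and a dimension proportional to the sample size, and it is uniform over all covariance matrices. The classifier is a signed combination of Fisher discriminants fitted to subsets of the features. Its weights solve a convex program of exponential size, and its error can be estimated uniformly over the weights.

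*Key words and phrases:* Discriminant analysis, ensemble, nonlinear shrinkage, random matrix theory, rotation invariance, scale invariance.

## 1. Introduction

The linear discriminant of Fisher (1936) gives the same answer whatever units are used for the features. When the dimension $p$ is comparable to the sample size $n$, it has to be regularized, and most regularizations lose this property. The standard example is the regularized linear discriminant analysis (RLDA) of Friedman (1989).

For a fixed system of units, much is known. Dobriban and Wager (2018) and Wang and Jiang (2018) found the limiting error of RLDA. Ledoit and Péché (2011) and Ledoit and Wolf (2012) developed nonlinear shrinkage of the sample eigenvalues. Lolas (2020) derived the classification error of a general shrinkage function and optimized over that function. These results concern particular linear rules and require a bounded population spectrum.

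To fix notation, let $x_{i,1},\dots,x_{i,n_i}$ be a sample from $\Pi_i:N(u_i,\Sigma)$, $i=1,2$. Let $\bar x_1,\bar x_2$ be the sample means and $S$ the pooled sample covariance matrix, and put $n=n_1+n_2$ and $m=n-2$. A matrix $F$ and an intercept $\alpha$ define the rule that assigns $x$ to $\Pi_1$ when

$$\Big(x-\frac{\bar x_1+\bar x_2}{2}\Big)^{\rm T}F(\bar x_1-\bar x_2)+\alpha>0. \tag{1.1}$$

RLDA takes $F=(S+\lambda\mathbf I)^{-1}$. Li et al. (2025) showed by simulation that a change of units can raise its error from 24% to 41%. They proposed scale invariant discriminant analysis (SIDA), with $F=\{S+\lambda\,{\rm diag}(S)\}^{-1}$, and proved that it behaves like RLDA in the units that make all variances one.

SIDA thus commits to one system of units, which need not be a good one. Consider the one-factor model $\Sigma=\mathbf I+bb^{\rm T}$ with loadings $b_j=p^{j/p}$, equal sample sizes, a dense mean difference and a Bayes error of 10%. Table 1 evaluates the limits proved in Example 2 below.

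Table 1. Limiting misclassification rates, in percent, for a one-factor model.

| $p/n$ | 1/2 | 5/6 | 5/2 |
|---|---|---|---|
| RLDA in the recorded units, $\lambda=\log n$ | 13.1 | 14.8 | 21.0 |
| SIDA, lower bound for every $\lambda$ | 19.6 | 25.5 | 38.4 |
| Classifier of this paper | 13.1 | 14.8 | 21.0 |

This suggests a question. *Must a scale invariant classifier give up the benefit of well-chosen units, or can it match RLDA in all systems of units at once?*

We prove that it can match them all. The same classifier also matches nonlinear shrinkage, support vector machines and every other method that uses only the Euclidean geometry of the data. The competing method and its units may be chosen by an oracle who knows $\Sigma$, and no condition is placed on $\Sigma$.

Our classifier combines Fisher rules on subsets of the features. Subspace ensembles go back to Ho (1998); see Durrant and Kabán (2015), LeJeune, Javadi and Baraniuk (2020) and Tian and Feng (2021) for theory. We use a version of the identity of Mutný, Dereziński and Krause (2020), which writes a ridge inverse as an average of inverses of principal submatrices. Our criterion for the weights is related to generalized cross-validation over many submodels (Leeb, 2008) and for ensembles (Bellec et al., 2023).

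The comparison with arbitrary classifiers requires certain eigenvector overlaps to vary regularly with the eigenvalue. Ding, Li and Yang (2024) and Lin and Pan (2024) proved precise results on such overlaps under regularity conditions on the population spectrum. We prove an averaged statement that holds for every $\Sigma$.

Section 2 defines the classifier and gives the results and examples. Section 3 discusses their limitations. The proofs are in the Appendix.

## 2. Ensemble Scale Invariant Discriminant Analysis

Choose $K=K_n\to\infty$ with $K=o(\log n)$. Let $\mathcal I$ be the collection of subsets $I\subset\{1,\dots,p\}$ with $|I|\le(1-1/K)m$. For $I\in\mathcal I$, let $F_I$ be the $p\times p$ matrix equal to $(S_{II})^{-1}$ on $I\times I$ and to zero elsewhere. Put

$$a_I=\frac{|I|}{m},\qquad q_{IJ}=\frac1m{\rm tr}(F_ISF_JS)-a_Ia_J .$$

The trace is the sum of the squared sample canonical correlations between the features in $I$ and those in $J$. For real weights $c=(c_I)_{I\in\mathcal I}$, define

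$$F_c=\sum_I c_I(1-a_I)^2F_I,\qquad L(c)=\sum_I c_Ia_I(1-a_I),\qquad Q(c)=\sum_{I,J}c_Ic_Jq_{IJ}.$$

Let $\psi_c$ be the rule (1.1) with $F=F_c$ and the bias correction $\alpha=\frac m2(n_1^{-1}-n_2^{-1})L(c)$.

The form $Q$ is positive semidefinite. Let $\hat c$ be the maximizer of smallest Euclidean norm in

$$\hat\eta=\frac mp\max_{\|c\|_1\le K}\{2L(c)-Q(c)\}. \tag{2.1}$$

We call $\hat\psi=\psi_{\hat c}$ the ensemble SIDA (ESIDA). Rescaling the features changes neither $q_{IJ}$ nor the score of any subset Fisher rule, so ESIDA is exactly scale invariant.

### 2.1. Main results

We use two conditions.

**(C1)** $p/n_i\to y_i\in(0,\infty)$ for $i=1,2$. We write $y=y_1y_2/(y_1+y_2)=\lim p/n$.

**(C2)** $u_1-u_2\sim N(0,\Delta^2\Sigma/p)$, where $\Delta>0$ is fixed and unknown.

Under (C2) the Mahalanobis distance between the classes tends to $\Delta$, and the whitened mean difference has a uniformly random direction. This is a dense signal model that does not refer to any units. It differs from the model of Dobriban and Wager (2018) and Lolas (2020), whose signal is isotropic in the recorded units.

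A classifier $\psi$ is a measurable function of $x$ and the training data, giving the probability of assigning $x$ to $\Pi_1$. Let $R(\psi;\Sigma)$ be its misclassification rate for equally likely classes, averaged over the training data and (C2). All classifiers below are translation invariant, so $u_1+u_2$ plays no role. Set

$$\theta=\frac{\Delta^2}{2\sqrt{\Delta^2+y_1+y_2}},$$

and let $\Phi$ be the standard normal distribution function. Even with $\Sigma$ known, the limiting error cannot be below $\Phi(-\theta)$; see Lemma 2.

The first theorem shows that the weights can be fitted to $S$ without overfitting.

**Theorem 1.** *Assume (C1)–(C2), and let $\Sigma$ be any sequence of positive definite matrices. Then*

$$\sup_{\|c\|_1\le K}\Big\{\big|m^{-1}{\rm tr}(F_c\Sigma)-L(c)\big|+\big|m^{-1}{\rm tr}(F_c\Sigma F_c\Sigma)-Q(c)\big|\Big\}\xrightarrow{p}0. \tag{2.2}$$

*If $c$ is any function of $S$ with $\|c\|_1\le K$ and $L(c)$ bounded below by a positive constant, then the error of $\psi_c$, given the means and the training data, is*

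$$\Phi\Big\{-\theta\,\frac{L(c)}{\sqrt{yQ(c)}}\Big\}+o_p(1). \tag{2.3}$$

*In particular, $R(\hat\psi;\Sigma)\le \mathbb E\,\Phi(-\theta\sqrt{\hat\eta})+o(1)$.*

Call a classifier *Euclidean* if it is unchanged when one map $x\mapsto Ox+b$, with $O$ orthogonal, is applied to the new observation and all training data. Examples are:

- RLDA with a fixed or cross-validated $\lambda$;
- discriminant analysis after eigenvalue shrinkage or principal components;
- support vector machines with linear or Gaussian kernels;
- nearest neighbor rules.

A *system of units* is a positive diagonal matrix $\Lambda$. We write $\psi^\Lambda$ for $\psi$ applied after multiplying every observation by $\Lambda$. Our main result is the following.

**Theorem 2.** *Under (C1)–(C2),*

$$\limsup_{n\to\infty}\ \sup_{\Sigma\succ0}\Big\{R(\hat\psi;\Sigma)-\inf_{\Lambda}\ \inf_{\psi\ {\rm Euclidean}}R(\psi^\Lambda;\Sigma)\Big\}\le0 .$$

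The proof has three steps. First, a Euclidean classifier can use only the diagonal of a certain score matrix, written in the eigenbasis of the Gram matrix of the data. Second, this diagonal is close to a combination of ridge filters with bounded coefficients. Third, a ridge filter in any units is an average of projections indexed by feature subsets. The units affect only the weights in that average, and (2.1) optimizes over the weights.

### 2.2. Comparison with SIDA

The units of SIDA are estimated from the data. The next result extends the reduction to known variances in Li et al. (2025) to arbitrary correlation matrices.

**Proposition 1.** *Assume (C1)–(C2), and let $\Sigma\succ0$ and $\lambda>0$ be any deterministic sequences. The error of SIDA, with or without the bias correction of Li et al. (2025), differs by $o(1)$ from that of a Euclidean classifier in the units ${\rm diag}(\Sigma)^{-1/2}$. Hence $R(\hat\psi;\Sigma)\le R({\rm SIDA};\Sigma)+o(1)$.*

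To measure the gain, call a sequence of positive definite matrices *dispersed* if the largest number of log-eigenvalues in an interval of length one is $o(p)$. Define

$$\eta_*(y)=\begin{cases}1-y+y^2/3,& y\le1,\\ 1/(3y),& y>1.\end{cases}$$

**Proposition 2.** *Assume (C1)–(C2).*

*(a) Suppose that for every fixed $M$ the features can be partitioned into $M$ groups of size $p/M+o(p)$ such that ${\rm rank}(\Sigma_{IJ})=o(p)$ for distinct groups $I,J$. Then $R(\hat\psi;\Sigma)\to\Phi(-\theta)$.*

*(b) If $\Lambda\Sigma\Lambda$ is dispersed, then $\liminf R(\psi^\Lambda;\Sigma)\ge\Phi\{-\theta\sqrt{\eta_*(y)}\}$ for every sequence of Euclidean classifiers.*

### 2.3. Examples

**Example 1.** The five covariance matrices simulated by Li et al. (2025) have autoregressive or constant correlations. Cross-covariances of disjoint intervals of features then have rank one. By Proposition 2(a), under (C2) ESIDA attains the known-covariance error $\Phi(-\theta)$ in all five cases, even if the features are listed in an unknown order.

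**Example 2.** Let $\Sigma=\mathbf I+bb^{\rm T}$ with $b_j=p^{j/p}$, and let $n_1=n_2$. Again ESIDA attains $\Phi(-\theta)$. So does RLDA in the recorded units with $\lambda=\log n$; see Section A.3.

The correlation matrix is a rank-one perturbation of ${\rm diag}\{(1+b_j^2)^{-1}\}$, so it is dispersed by interlacing. Thus the limiting error of SIDA is at least $\Phi\{-\theta\sqrt{\eta_*(y)}\}$ for every choice of $\lambda$. Table 1 gives these values for $\Delta^2=6.57$.

**Example 3.** The inequality in Theorem 2 can be strict. Let $k$ divide $p$, with $k\to\infty$ and $k=o(p)$. Take a $k\times k$ matrix $V$ with no vanishing minor, and put $W=V{\rm diag}(\epsilon,\epsilon^2,\dots,\epsilon^k)$ with $0<\epsilon<1$. Let $\Sigma$ be block diagonal with all blocks equal to $WW^{\rm T}$.

For a positive diagonal $\Lambda_0$, the product of the $j$ largest singular values of $\Lambda_0W$ is the norm of its matrix of $j\times j$ minors. Up to factors depending only on $V$, this is $\epsilon^{1+\dots+j}$ times the product of the $j$ largest entries of $\Lambda_0$. For $\epsilon=\epsilon(V)$ small enough, consecutive singular values therefore differ by a factor of at least two, whatever $\Lambda_0$ is.

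Hence $\Lambda\Sigma\Lambda$ is dispersed for every sequence $\Lambda$. Every Euclidean classifier, in every system of units, has limiting error at least $\Phi\{-\theta\sqrt{\eta_*(y)}\}$. ESIDA attains $\Phi(-\theta)$ by Proposition 2(a).

## 3. Discussions

For dense signals, scale invariance costs nothing to first order, even against the best units and the best Euclidean method. Standardization can cost a great deal. This conclusion has the following limitations.

First, the program (2.1) has exponentially many variables, and we do not know a polynomial-time classifier satisfying Theorem 2. The result describes what is statistically attainable, and we report no simulations. Since (2.2) is uniform in $c$, formula (2.3) remains valid for weights found by any restricted search based on $S$, such as a greedy one.

Second, the competing units may depend on $\Sigma$ but not on the realized mean difference. This restriction cannot be dropped. Let $\Sigma=\mathbf I$, $n_1=n_2$ and $\zeta=\sqrt p(u_1-u_2)$. By the law of large numbers, the nearest centroid rule in the units $\Lambda_{jj}^2=\zeta_j^2/(\zeta_j^2+4y)$ has limiting error

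$$\Phi\Big[-\tfrac12\big\{\mathbb E\,\zeta_1^4/(\zeta_1^2+4y)\big\}^{1/2}\Big].$$

By Jensen's inequality this is below $\Phi(-\theta)$, which no translation invariant classifier can beat.

Finally, our proofs rely on normality and give no useful rate of convergence in Theorem 2.

## Appendix

We fix an arbitrary sequence $\Sigma$, which suffices for uniformity. Constants $C$ do not depend on it, and $n$ is large. We write $\|\cdot\|$ for the spectral or Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

We use three facts about a $k\times m$ standard Gaussian matrix $G$.

- $P(\|G\|>\sqrt k+\sqrt m+t)\le e^{-t^2/2}$.
- A 1-Lipschitz function of $G$ deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$.
- If $2\le k\le m$ and $d=m-k+1$, the smallest singular value satisfies

$$P\{s_{\min}(G)\le t\}\le(e\sqrt m\,t/d)^d \tag{A.1}$$

(Chen and Dongarra, 2005; Halko, Martinsson and Tropp, 2011, Proposition A.3).

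Let $X=\Sigma^{1/2}G$ be the $p\times m$ matrix of orthonormal within-class contrasts, so that $G$ is standard Gaussian and $mS=XX^{\rm T}$. Let the columns of $P_I$ be an orthonormal basis for the span of the columns of $\Sigma^{1/2}$ indexed by $I$. Put

$$A_I=\Sigma^{1/2}F_I\Sigma^{1/2}=mP_I(P_I^{\rm T}GG^{\rm T}P_I)^{-1}P_I^{\rm T},\qquad H_I=G^{\rm T}A_IG/m .$$

Then $H_I$ projects onto the span of the rows of $X$ indexed by $I$, and $q_{IJ}=m^{-1}{\rm tr}\{(H_I-a_I\mathbf I)(H_J-a_J\mathbf I)\}$. In particular, $Q$ is positive semidefinite.

**Lemma 1.** *With probability tending to one, for all $I,J\in\mathcal I$ we have $\|A_I\|\le e^{CK}$, and*

$$f_I=\frac{{\rm tr}A_I}{m}-\frac{a_I}{1-a_I},\qquad f_{IJ}=(1-a_I)^2(1-a_J)^2\frac{{\rm tr}(A_IA_J)}{m}-q_{IJ}$$

*are at most $n^{-1/4}$ in absolute value.*

**Proof.** Define $A_I'\succeq A_I$ in the same way as $A_I$, but with the first two columns $g_1,g_2$ of $G$ deleted. Add independent rows to $P_I^{\rm T}G$ until it has $\lfloor(1-1/K)m\rfloor$ of them. Then (A.1) gives

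$$P(\|A_I'\|\ge t^{-2})\le(6Kt)^{m/(2K)}.$$

Thus every fixed moment of $\|A_I'\|$ is $n^{o(1)}$. By a union bound over at most $2^p$ subsets, the set

$$\mathcal G=\{G:\|G\|\le C\sqrt n,\ \max_I\|A_I\|\le e^{CK}\}$$

has probability at least $1-e^{-n}$. Note that $e^{CK}=n^{o(1)}$.

*Expectations.* With $k=|I|$, we have $\mathbb E\,{\rm tr}A_I=mk/(m-k-1)$, so $|\mathbb Ef_I|\le n^{-1+o(1)}$. Invariance of $G$ under right multiplication by orthogonal matrices gives

$$\mathbb Eq_{IJ}=\frac{(m-1)(m+2)}{m}\,\mathbb E\{(H_I)_{12}(H_J)_{12}\}.$$

Let $\Gamma_I=m^{-1}(g_1,g_2)^{\rm T}A_I'(g_1,g_2)$. By the Woodbury formula, the leading $2\times2$ block of $H_I$ is $\mathbf I-(\mathbf I+\Gamma_I)^{-1}$. Hence

$$(H_I)_{12}=(\Gamma_I)_{12}/\det(\mathbf I+\Gamma_I).$$

Each diagonal entry of $\Gamma_I$ is distributed as a ratio $\chi^2_k/\chi^2_{m-k-1}$ of independent variables. Therefore $\Gamma_I-a_I(1-a_I)^{-1}\mathbf I$ has $L^j$ norm at most $n^{-1/2+o(1)}$ for each fixed $j$. The function $1/\det(\mathbf I+\Gamma)$ is Lipschitz on positive semidefinite matrices, and $\mathbb E(\Gamma_I)_{12}(\Gamma_J)_{12}=m^{-2}\mathbb E\,{\rm tr}(A_I'A_J')$. It follows that

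$$\mathbb Eq_{IJ}=(1-a_I)^2(1-a_J)^2m^{-1}\mathbb E\,{\rm tr}(A_I'A_J')+O(n^{-1/2+o(1)}).$$

Since $A_I'-A_I$ has rank at most two, $|\mathbb Ef_{IJ}|\le n^{-1/2+o(1)}$.

*Concentration.* We have

$$A_I(G_1)-A_I(G_2)=m^{-1}A_I(G_1)(G_2G_2^{\rm T}-G_1G_1^{\rm T})A_I(G_2).$$

So $A_I$ and $H_I$ are $n^{-1/2+o(1)}$-Lipschitz on $\mathcal G$ in Frobenius norm, and $f_I,f_{IJ}$ are $n^{-1+o(1)}$-Lipschitz there. Extend the latter functions to all matrices, keeping their Lipschitz constants and their suprema on $\mathcal G$. By the Cauchy–Schwarz inequality, this changes their means by exponentially small amounts. Each extension exceeds $n^{-1/4}$ in absolute value with probability at most $\exp(-n^{3/2-o(1)})$. A union bound over at most $2^p+4^p$ functions finishes the proof. $\square$

### A.1. Proof of Theorem 1

Summing the bounds of Lemma 1 against $c$ gives (2.2), because $K^2n^{-1/4}\to0$.

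Put $\tilde u=\Sigma^{-1/2}(u_1-u_2)$ and $e_i=\Sigma^{-1/2}(\bar x_i-u_i)$. These vectors are isotropic Gaussian, independent of one another and of $S$. Let

$$h=\tilde u+e_1-e_2,\qquad w_i=\tfrac12\{(-1)^{i+1}\tilde u-e_1-e_2\},\qquad \tau^2=\frac{\Delta^2}{p}+\frac1{n_1}+\frac1{n_2}.$$

With $A=\Sigma^{1/2}F\Sigma^{1/2}$, the conditional error of (1.1) is

$$\frac12\sum_{i=1}^2\Phi\Big\{(-1)^i\frac{w_i^{\rm T}Ah+\alpha}{\|Ah\|}\Big\}. \tag{A.2}$$

For $F=F_c$, Lemma 1 gives $\|A\|\le n^{o(1)}$ with probability tending to one. The variances of the quadratic forms given $S$ then tend to zero, so

$$w_i^{\rm T}Ah=\frac12\Big\{(-1)^{i+1}\frac{\Delta^2}p-\frac1{n_1}+\frac1{n_2}\Big\}{\rm tr}A+o_p(1),\qquad \|Ah\|^2=\tau^2{\rm tr}A^2+o_p(1). \tag{A.3}$$

The denominator in (A.2) stays away from zero, since ${\rm tr}A^2\ge({\rm tr}A)^2/p$. Substituting (2.2) proves (2.3).

Weight one on a single subset of size $\lfloor\min(p,m/2)\rfloor$ gives $2L-Q=a_I(1-a_I)$. Hence $L(\hat c)$ is bounded below by a positive constant. The last assertion follows from $L^2/Q\ge2L-Q$. $\square$

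### A.2. Proof of Theorem 2

We have $R(\psi^\Lambda;\Sigma)=R(\psi;\Lambda\Sigma\Lambda)$ and $R(\hat\psi;\Sigma)=R(\hat\psi;\Lambda\Sigma\Lambda)$. Since $\Sigma$ is arbitrary, we may take $\Lambda=\mathbf I$.

A translation invariant classifier is a function of the $p\times n$ matrix $Z=(z_1,z_2,X)$, where

$$z_1=\frac{\bar x_1-\bar x_2}{\tau},\qquad z_2=x-\frac{\bar x_1+\bar x_2}2-\frac{n_2^{-1}-n_1^{-1}}{2\tau}z_1 .$$

A Euclidean classifier is a function of $Z^{\rm T}Z$.

Under (C2), $(z_1,z_2)$ is independent of $X$ and $z_1\sim N(0,\Sigma)$. Given $z_1$, we have $z_2\sim N(\pm\rho z_1,s_\pm^2\Sigma)$, where the sign indicates the class of $x$, $\rho=\Delta^2/(2p\tau)$, and $1\le s_\pm^2\le1+\tau^2/4$. Note that $\rho\sqrt p\to\theta$. Replacing $s_\pm$ by one costs $O(1/n)$ in Kullback–Leibler divergence, and so changes every error rate by $o(1)$. We make this replacement.

From now on we work under the reference law for which $\tilde G=\Sigma^{-1/2}Z$ is standard Gaussian. The law of $X$, and hence of $\hat\eta$, is unchanged. If $\tilde g_1,\tilde g_2$ are the first two columns of $\tilde G$, the two classes have likelihood ratios

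$$\mathcal L_\pm=\exp(\pm\rho\,\tilde g_1^{\rm T}\tilde g_2-\rho^2\|\tilde g_1\|^2/2).$$

Let $r=\min(n,p)$. By the Jacobian of the singular value decomposition (James, 1954), we may write

$$Z=U\,[{\rm diag}(\lambda_1,\dots,\lambda_r)^{1/2},\,0]\,O^{\rm T}.$$

Here $O$ is Haar distributed on the $n\times n$ orthogonal group and independent of $(U,\lambda)$. The orthonormal frame $U=(U_1,\dots,U_r)$ and the unordered eigenvalues have density proportional to

$$\prod_i\lambda_i^{(|p-n|-1)/2}\prod_{i<j}|\lambda_i-\lambda_j|\,\exp\Big(-\frac12\sum_i\lambda_iU_i^{\rm T}\Sigma^{-1}U_i\Big) \tag{A.4}$$

with respect to uniform measure times Lebesgue measure. Put $\lambda_i=0$ for $i>r$, and define

$$Y=O^{\rm T}\tilde G^{\rm T}\tilde GO,\qquad B=\frac{Y-p\mathbf I}{n},\qquad d_i=B_{ii},\qquad \eta=\frac1p\sum_{i=1}^nd_i^2 .$$

Thus $Y_{ij}=\sqrt{\lambda_i\lambda_j}\,U_i^{\rm T}\Sigma^{-1}U_j$ for $i,j\le r$, and the other entries of $Y$ vanish. The eigenvalues of $Y$ are those of a white Wishart matrix. Hence $T=1+\|Y\|/n$ has bounded moments, and in probability

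$$\|B\|\le C,\qquad n^{-1}{\rm tr}B\to0,\qquad p^{-1}{\rm tr}B^2\to1. \tag{A.5}$$

**Lemma 2.** *Uniformly over Euclidean classifiers, $R(\psi;\Sigma)\ge\mathbb E\,\Phi(-\theta\sqrt\eta)-o(1)$. Uniformly over translation invariant classifiers, $R(\psi;\Sigma)\ge\Phi(-\theta)-o(1)$.*

**Proof.** Condition on $(U,\lambda)$. By a subsequence argument, it suffices to treat deterministic $B$ satisfying (A.5), with $\eta\to\eta_\infty\in[0,1]$.

Let $o_1^{\rm T},o_2^{\rm T}$ be the first two rows of $O$. For symmetric $M$, put $\xi(M)=np^{-1/2}o_1^{\rm T}Mo_2$. Given $o_1$, the vector $o_2$ is uniform on the unit sphere orthogonal to $o_1$. The projection of $Mo_1$ on that hyperplane has squared length $o_1^{\rm T}M^2o_1-(o_1^{\rm T}Mo_1)^2$. Consequently

$$\xi(M)\Rightarrow N(0,\sigma^2)\quad\text{if }\ \|M\|\le C,\ \ n^{-1}{\rm tr}M\to0,\ \ p^{-1}{\rm tr}M^2\to\sigma^2. \tag{A.6}$$

Replace $O$ by $OD$, where $D$ is an independent diagonal matrix of random signs. This preserves the law of $Z$ and the value of $Z^{\rm T}Z$. Let $B_0$ and $B_1$ be the diagonal and off-diagonal parts of $B$. Then

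$$\mathcal L_\pm=\exp\{\pm\theta(\xi_0+\xi_1)-\theta^2/2\}+o_p(1),\qquad \xi_0=\xi(B_0),\quad\xi_1=\xi(DB_1D).$$

By (A.6), $\xi_0\Rightarrow N(0,\eta_\infty)$ and $\xi_1\Rightarrow N(0,1-\eta_\infty)$.

We now use two copies, as in Diaconis and Freedman (1984). Define $\xi_1'$ with an independent copy $D'$ of $D$. The trace of $DB_1DD'B_1D'$ has mean zero and variance $2\sum_{i\ne j}B_{ij}^4=O(n)$. So (A.6) also gives $\xi_1-\xi_1'\Rightarrow N(0,2-2\eta_\infty)$. Expanding the square, we obtain

$$\mathbb E\big|\mathbb E(e^{{\rm i}s\xi_1}\mid O)-e^{-s^2(1-\eta_\infty)/2}\big|^2\to0\qquad(s\in\mathbb R).$$

Thus the law of $\xi_1$ given $O$ converges in probability to $N(0,1-\eta_\infty)$.

A Euclidean $\psi$ does not depend on $D$, so its error satisfies

$$\tfrac12\mathbb E\{(1-\psi)\mathcal L_++\psi\mathcal L_-\}\ge\tfrac12\mathbb E\min_\pm\mathbb E(\mathcal L_\pm\mid O).$$

Truncate $\mathcal L_\pm$ at a fixed level, pass to the limit, and let the level increase. With $\zeta\sim N(0,\eta_\infty)$, the lower limit is at least

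$$\tfrac12\mathbb E\exp(-\theta|\zeta|-\theta^2\eta_\infty/2)=\Phi(-\theta\sqrt{\eta_\infty}).$$

For the second assertion, use the bound $\frac12\mathbb E\min_\pm\mathcal L_\pm$ and $\xi_0+\xi_1\Rightarrow N(0,1)$. $\square$

In view of Theorem 1, it remains to prove $\eta\le\hat\eta+o_p(1)$. For $i\le r$, put $t_i=\log\lambda_i$ and

$$v_i=\frac1n\Big\{Y_{ii}-\max(n,p)-\sum_{j\le r}\tanh\frac{t_i-t_j}2\Big\},\qquad \nu(t)=\frac1n\sum_{j\le r}{\rm sech}\frac{t-t_j}2 .$$

Write $\nu_i=\nu(t_i)$. Then $|v_i|\le CT$, $\nu_i\ge1/n$ and $\int\nu\le2\pi$, and $\log\nu$ is $\frac12$-Lipschitz.

The next lemma says that $v_i$ is small where the log-spectrum is sparse and changes little between nearby eigenvalues. Its proof uses integration by parts, in the spirit of the Stein–Haff identity (Haff, 1979).

**Lemma 3.** *(a) $\mathbb E\sum_{i\le r}v_i^2/\nu_i\le Cn$.*

*(b) Let $V(\kappa)=(\kappa n^2)^{-1}\mathbb E\sum_{|t_i-t_j|\le\kappa}(v_i-v_j)^2$. If $2^N\le n$, then $\sum_{l=1}^NV(2^{-l})\le C$.*

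**Proof.** Let $\mathbb E_t$ denote expectation given the eigenvalues. Fix $i\ne j$, and put $s=t_i-t_j$ and $w=e^{s/2}Y_{jj}-e^{-s/2}Y_{ii}$.

Rotating $(U_i,U_j)$ in their plane preserves the uniform measure on frames. Under this rotation, the derivatives of $Y_{ij}$, of $w$ and of the logarithm of (A.4) are $w$, $-4Y_{ij}$ and $-2\sinh(s/2)Y_{ij}$, respectively. Integrating $Y_{ij}$ and $wY_{ij}$ by parts gives

$$\mathbb E_tw=2\sinh(s/2)\,\mathbb E_tY_{ij}^2,\qquad \mathbb E_tw^2=4\,\mathbb E_tY_{ij}^2+2\sinh(s/2)\,\mathbb E_t(wY_{ij}^2). \tag{A.7}$$

*Part (b).* For $|s|\le1$, we have $|w|\le CnT$ and $|n(v_i-v_j)+w|\le CnT|s|$. The second identity in (A.7) yields

$$n^2\,\mathbb E_t(v_i-v_j)^2\le C\,\mathbb E_t\{(1+nT|s|)Y_{ij}^2+n^2T^2s^2\}.$$

Since $\|Y\|_F^2\le n^3T^2$,

$$V(\kappa)\le\frac C{\kappa n}+C\kappa+\frac C{n^3}\mathbb E\Big\{T\sum_{|t_i-t_j|\le\kappa}\frac{|t_i-t_j|}{\kappa}Y_{ij}^2\Big\}.$$

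For every $s$, the sum of $|s|/\kappa$ over dyadic $\kappa\ge|s|$ is at most two. Summing over $\kappa=2^{-1},\dots,2^{-N}$ proves (b).

*Part (a).* Let $f$ be the density of $(U,t)$, and let $\partial_i=\partial/\partial t_i$ with $U$ fixed. From (A.4),

$$2\partial_i\log f=\max(n,p)-Y_{ii}+\sum_{j\ne i}\coth\frac{t_i-t_j}2=-nv_i+\sum_{j\ne i}\frac2{\sinh(t_i-t_j)} .$$

The density is locally Lipschitz, vanishes when two eigenvalues coincide, and decays at least exponentially in each $|t_i|$. We may therefore integrate by parts against $\phi_i=v_i/\nu_i$, which gives

$$n\,\mathbb E\sum_i\frac{v_i^2}{\nu_i}=2\,\mathbb E\sum_i\partial_i\phi_i+2\,\mathbb E\sum_{i<j}\frac{\phi_i-\phi_j}{\sinh(t_i-t_j)}. \tag{A.8}$$

Since $|\partial_iv_i|\le CT$ and $|\partial_i\nu_i|\le\nu_i/2$, we have $|\partial_i\phi_i|\le CnT$. The first term on the right is thus $O(n^2)$.

For the second term, label each pair so that $s>0$. The first identity in (A.7) gives $\mathbb E_tY_{jj}\ge e^{-s}\mathbb E_tY_{ii}$. As $\tanh$ is increasing, $\mathbb E_t(v_i-v_j)\le s\,\mathbb E_tT$. Also $|\nu_i^{-1}-\nu_j^{-1}|\le s(\nu_i^{-1}+\nu_j^{-1})/2$ and $s/\sinh s\le{\rm sech}(s/2)$. Hence

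$$\mathbb E_t\frac{\phi_i-\phi_j}{\sinh s}\le C\,(\nu_i^{-1}+\nu_j^{-1})\,{\rm sech}(s/2)\,\mathbb E_tT .$$

By the definition of $\nu_i$, the sum over pairs is at most $Cn^2\mathbb E_tT$. Substitution in (A.8) proves (a). $\square$

A *ridge combination* is a finite sum $g(\lambda)=b_0+\sum_{k\ge1}b_k\lambda/(\lambda+s_k)$ with all $s_k>0$. Its *weight* is $\sum_{k\ge1}|b_k|$.

Ridge combinations are dense in $C[0,\infty]$. Indeed, taking divided differences in $s$ shows that their closure contains every polynomial in $1/(1+\lambda)$.

**Lemma 4.** *For each $\gamma\in(0,1/4)$ and all large $n$, there is a random ridge combination $g$ of weight at most $C_\gamma T$ such that*

$$\mathbb E\,\frac1n\sum_{i=1}^n\{d_i-g(\lambda_i)\}^2\le C\gamma,$$

*where $C$ does not depend on $\gamma$.*

**Proof.** Put $v_i=0$ for $i>r$. For every $i\le n$,

$$d_i-v_i=\Big(1-\frac rn\Big)1\{\lambda_i>0\}-\frac rn+\frac2n\sum_{j\le r}\frac{\lambda_i}{\lambda_i+\lambda_j}.$$

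The indicator is the limit of $\lambda_i/(\lambda_i+s)$ as $s\downarrow0$. So $d_i-v_i$ can be approximated arbitrarily well with weight at most two, and it remains to approximate $v_i$.

By Lemma 3(b), there is $\kappa=2^{-l}$ with $1\le l\le\lceil\gamma^{-3}\rceil$ and $V(\kappa)\le C\gamma^3$. Partition the $t$-axis into cells of length $\kappa$, using an independent uniform shift. Call a cell *heavy* if $\nu\ge\gamma$ somewhere on it. Then $\nu\ge\gamma/2$ on the whole cell, so there are at most $4\pi/(\gamma\kappa)$ heavy cells. Call a heavy cell *full* if it contains at least $\gamma^2\kappa n$ of the $t_i$.

On a full cell, approximate $v_i$ by its cell average, and elsewhere by zero. The expected sum of squared errors has three parts.

- Outside the heavy cells $\nu_i<\gamma$, so Lemma 3(a) gives at most $C\gamma n$.
- The heavy cells that are not full contain at most $4\pi\gamma n$ points, which contribute at most $C\gamma n$.
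- For $k$ numbers, the sum of squares about the mean is $(2k)^{-1}\sum_{i,j}(v_i-v_j)^2$. So the full cells contribute at most $nV(\kappa)/\gamma^2\le C\gamma n$.

Next replace the indicator of each full cell by a translate of one continuous function. Choose this function with values in $[0,1]$, equal to zero outside the cell and to one on the cell except within $\gamma\kappa$ of its endpoints. Because of the random shift, at most $2\gamma n$ points are affected on average, at a cost of $C\gamma n$.

Finally, approximate this function of $\lambda=e^t$ by a ridge combination, to within $\gamma^2\kappa$ uniformly on $[0,\infty]$. Translation in $t$ only rescales the $s_k$, so one approximation serves all cells. The total uniform error is at most $C\gamma T$. The total weight is at most $C_\gamma T$, since $\kappa$ ranges over a finite set determined by $\gamma$. $\square$

**Lemma 5.** $\eta\le\hat\eta+o_p(1)$.

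**Proof.** For symmetric $n\times n$ matrices, write $\langle M,M'\rangle=n^{-1}{\rm tr}(MM')$ and $|M|^2=\langle M,M\rangle$. Put

$$\Xi=OBO^{\rm T}=(\tilde G^{\rm T}\tilde G-p\mathbf I)/n,\qquad\Xi_0=O\,{\rm diag}(d_i)\,O^{\rm T}.$$

Fix $\gamma$, take $g$ from Lemma 4, and let $M$ be the traceless part of $g(Z^{\rm T}Z)$. Since $O^{\rm T}MO$ is diagonal, $\langle\Xi,M\rangle=\langle\Xi_0,M\rangle$. Therefore

$$\frac pn\eta=|\Xi_0|^2=2\langle\Xi,M\rangle-|M|^2+|\Xi_0-M|^2,\qquad \mathbb E|\Xi_0-M|^2\le C\gamma+o(1). \tag{A.9}$$

Let $Z_I$ consist of the rows of $Z$ indexed by $I$, and let $\tilde H_I$ project onto their span. Expansion in principal minors gives

$$\det(\mathbf I+s^{-1}ZWZ^{\rm T})=\sum_{|I|\le r}s^{-|I|}\det(Z_IWZ_I^{\rm T}).$$

Taking the gradient of the logarithm at $W=\mathbf I$, we obtain

$$Z^{\rm T}Z(Z^{\rm T}Z+s\mathbf I)^{-1}=\sum_{|I|\le r}\pi_s(I)\tilde H_I,$$

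where the probabilities $\pi_s(I)$ are proportional to $s^{-|I|}\det(Z_IZ_I^{\rm T})$. This is the projection form of the identity of Mutný, Dereziński and Krause (2020). Hence

$$M=\sum_Ic_I\Big(\tilde H_I-\frac{|I|}n\mathbf I\Big),\qquad\|c\|_1\le C_\gamma T=O_p(1).$$

Deleting at most $n/K+3$ elements from each $I$ brings it into $\mathcal I$. This changes $\tilde H_I$ by a projection of at most that rank, and so changes $M$ by $o_p(1)$ in the norm $|\cdot|$. In the first two terms on the right of (A.9) we may therefore assume that $c$ is supported on $\mathcal I$.

Bordering $H_I$ with two zero rows and columns gives a projection that differs from $\tilde H_I$ by rank at most four. Thus $|M|^2=Q(c)+o_p(1)$.

For $k=|I|$, the matrix $\tilde H_I$ projects onto the row space of $P_I^{\rm T}\tilde G$, which is independent of $(\mathbf I-P_IP_I^{\rm T})\tilde G$. Consequently

$$n^2\langle\Xi,\tilde H_I\rangle+pk=\|\tilde G\tilde H_I\|_F^2\sim\chi^2_{kn+(p-k)k}.$$

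This variable deviates from its mean by more than $n^{7/4}$ with probability at most $2\exp(-n^{3/2}/C)$. So $\langle\Xi,\tilde H_I\rangle=a_I(1-a_I)+o_p(1)$ uniformly in $I$. Together with $n^{-1}{\rm tr}\,\Xi=o_p(1)$, this gives $\langle\Xi,M\rangle=L(c)+o_p(1)$.

With probability tending to one $\|c\|_1\le K$, so $c$ is feasible in (2.1). By (A.9) and Markov's inequality, $\limsup P(\eta>\hat\eta+\epsilon)\le C\gamma/\epsilon$ for every $\epsilon>0$. Now let $\gamma\downarrow0$. $\square$

Theorem 1, Lemma 5 and Lemma 2 give, uniformly over Euclidean $\psi$,

$$R(\hat\psi;\Sigma)\le\mathbb E\,\Phi(-\theta\sqrt{\hat\eta})+o(1)\le\mathbb E\,\Phi(-\theta\sqrt\eta)+o(1)\le R(\psi;\Sigma)+o(1).$$

This proves Theorem 2. $\square$

### A.3. Proofs of Propositions 1 and 2 and of Example 2

**Proof of Proposition 1.** By scale invariance, assume ${\rm diag}(\Sigma)=\mathbf I$. Chi-squared tail bounds give $\epsilon=\max_j|S_{jj}-1|=o_p(1)$. Let $A$ and $A_0$ be the matrices in (A.2) for SIDA and RLDA. When $\epsilon\le1/2$,

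$$(1+\epsilon)^{-1}A_0\preceq A\preceq(1-\epsilon)^{-1}A_0 .$$

So $A-A_0=A_0^{1/2}WA_0^{1/2}$ with $\|W\|\le2\epsilon$, and hence $\|A-A_0\|_F\le2\epsilon\|A_0\|_F$.

Given $S$, the ratio $\|A_0h\|^2/(\tau^2\|A_0\|_F^2)$ is a convex combination of $\chi_1^2$ variables. Its moment of order $-1/4$ is bounded, by Jensen's inequality. Therefore $\|Ah-A_0h\|=o_p(\|A_0h\|)$.

The bias correction of Li et al. (2025) can be written as

$$\alpha=\frac m2\Big(\frac1{n_1}-\frac1{n_2}\Big)\frac{\sum_{i\le m}l_i/(l_i+\lambda)}{\sum_{i\le m}\lambda/(l_i+\lambda)},$$

where the $l_i$ are the eigenvalues of $X^{\rm T}{\rm diag}(S)^{-1}X/m$. Replacing ${\rm diag}(S)$ by $\mathbf I$ multiplies each $l_i$, and hence $\alpha$, by $1+O(\epsilon)$. RLDA with the resulting intercept is Euclidean.

Finally, $\|w_i\|=O_p(1)$, and $\sup_b|\Phi\{a+(1+\delta)b\}-\Phi(a+b)|\le C(1+|a|)|\delta|$ for $|\delta|\le1/2$. The two versions of (A.2) thus differ by $o_p(1)$. $\square$

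**Proof of Proposition 2.** (a) Fix $M>y$. For each group $I$, (A.1) gives $\|A_I\|=O_p(1)$. For distinct groups, ${\rm rank}(A_IA_J)\le{\rm rank}(\Sigma_{IJ})=o(p)$, so $q_{IJ}=o_p(1)$ by Lemma 1. Putting weight one on each group gives $\hat\eta\ge1-y/M-o_p(1)$. Let $M\to\infty$, and apply Theorem 1 and the second assertion of Lemma 2.

(b) Take $\Lambda=\mathbf I$. Arrange the $\lambda_i$ and the eigenvalues $\sigma_i$ of $\Sigma$ in decreasing order. Let $\tilde G_{[i]}$ consist of the first $i$ rows of $\tilde G$ in the eigenbasis of $\Sigma$. The minimax principle gives

$$\sigma_is_{\min}^2(\tilde G_{[i]})\le\lambda_i\le\sigma_i\|\tilde G\|^2 .$$

For fixed $\gamma>0$, with probability tending to one, $|t_i-\log(n\sigma_i)|\le C_\gamma$ for all $i\le(1-\gamma)r$. Every unit interval then contains at most $\gamma n+o(n)$ of the $t_i$. Since $\gamma$ is arbitrary, $\sup\nu=o_p(1)$, and Lemma 3(a) gives $\sum v_i^2=o_p(n)$.

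Because $|\tanh s-{\rm sgn}\,s|\le{\rm sech}\,s$, we have

$$d_i=\frac{n+1-2i}{n}+v_i+O(\nu_i)\qquad(i\le r).$$

Thus $Y_{ii}$ is close to $n+p+1-2i$, the constants in the minimax covariance estimator of James and Stein (1961). Also $d_i=-p/n$ for $i>r$. Hence

$$\eta\xrightarrow{p}\frac1y\Big\{\int_0^{\min(y,1)}(1-2s)^2ds+y^2(1-y)_+\Big\}=\eta_*(y),$$

and Lemma 2 applies. $\square$

**RLDA in Example 2.** Let $\lambda=\log n$, $W=\{\mathbf I+GG^{\rm T}/(m\lambda)\}^{-1}$ and $\beta=b/\sqrt{1+\|b\|^2}$. The intercept is zero, so we may take $F=\lambda(S+\lambda\mathbf I)^{-1}$. Then

$$A=(W^{-1}-\beta\beta^{\rm T})^{-1}=W+\frac{W\beta\beta^{\rm T}W}{1-\beta^{\rm T}W\beta}.$$

Here $\|W-\mathbf I\|=O_p(1/\lambda)$, and $1-\beta^{\rm T}W\beta\ge1/(3\lambda)$ with probability tending to one. So $\|A\|=O_p(\log n)$, and both ${\rm tr}A/p$ and ${\rm tr}A^2/p$ tend to one in probability. Equations (A.2)–(A.3) give the limit $\Phi(-\theta)$. $\square$
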